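# Windowed Voting meets Summation by Parts: A Short Proof for Permutation-Based Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The permutation-based model of crowdsourcing lets both the ability of workers and the difficulty of items vary. Mallick extended it from two classes to $M$ classes and stated an error bound for a windowed majority vote. We give a short proof of this bound from one concentration event, one set inclusion and one summation by parts. We also show that the bound, as printed, is false for $M\ge3$. For $M=2$, and for every $M$ when errors are symmetric, we prove it as stated, under a weaker condition on the ordering of the workers. For the whole $M$-ary model we prove the same label recovery guarantee for an elimination rule, and the same rate for a loss weighted by the workers' margins. Counterexamples show that neither the original algorithm nor the original loss can be kept in this generality. We also prove the accompanying minimax lower bound by a coin-tossing argument.

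## 1 Introduction

A crowdsourcing platform collects several unreliable labels for each item and must combine them into one. If the workers have been ranked in advance, it is natural to let only the best of them vote. The difficulty is to decide how many to include.

Shah, Balakrishnan and Wainwright [2] solved this problem for binary labels in a model far broader than that of Dawid and Skene [3]. Mallick [1] carried their model and algorithm over to $M$ classes. The main theorem of [1], Theorem 2 there, makes two claims. First, every sufficiently easy item is labelled correctly, even if the ranking is only approximate. Second, with the correct ranking, the loss is within a polylogarithmic factor of $1/(np_0)$, where $np_0$ is the expected number of responses per item.

Our proof starts from a misclassified item. We show that the total margin of the first $r$ workers on that item is at most a fixed multiple of $\sqrt r$, for every $r$. Summation by parts then shows that the item was not easy.

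We do not prove the printed statement for all tensors with $M\ge3$, because both of its claims fail there. The first fails for the algorithm of [1], even within the Dawid-Skene model. The second fails for every estimator. Our proof covers the printed statement for binary labels and for symmetric errors, together with a corrected statement for the whole model.

Section 2 sets out the model and earlier work. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The proof of the main theorem is Section 4.2, which uses no other result of this paper.

## 2 Observation Model and Prior Work

We first recall the model and the loss of [1], and then describe the earlier proofs.

### 2.1 Observation Model

There are $n$ workers, $d\ge2$ items and $M\ge2$ classes. The true labels form a vector $x^*\in[M]^d$. The responses $Y_{kl}$ are independent: worker $k$ gives item $l$ the label $m$ with probability $p_0Q^*(k,l,m)$, and is not asked ($Y_{kl}=0$) with probability $1-p_0$. Define the *gaps* and the *margins* by

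$$G_{kl}(m)=Q^*(k,l,x_l^*)-Q^*(k,l,m),\qquad R^*_{kl}=\min_{m\ne x_l^*}G_{kl}(m).$$

The class $\mathbb C_{\rm perm}(x^*)$ consists of the tensors with the following properties.

1. Each $Q^*(k,l,\cdot)$ is a probability distribution.
2. All gaps are nonnegative.
3. Some ordering of the workers makes every column of $R^*$ nonincreasing. We call such an ordering *correct*.
4. Some ordering of the items makes every row of $R^*$ nonincreasing.

In the Dawid-Skene subclass $\mathbb C_{\rm DS}(x^*)$, the distribution $Q^*(k,l,\cdot)$ depends on $l$ only through $x_l^*$. We write $R_l^\pi$ for column $l$ of $R^*$ listed in the worker order $\pi$, and $R_l^*$ for the same column listed in a correct order.

We say that $Q^*$ has *symmetric errors* if, for each worker and item, all wrong labels are equally likely. More generally, it has *fixed runners-up* if each item $l$ has a wrong label $m$ with $G_{kl}(m)=R^*_{kl}$ for all $k$. Both properties are automatic when $M=2$.

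### 2.2 Loss Function for Estimators

The loss used in [1] is

$$L_{Q^*}(\hat x,x^*)=\frac1{nd}\sum_{l=1}^d\sum_{k=1}^nG_{kl}(\hat x_l)^2 .$$

We also use the *margin loss*

$$L_{R^*}(\hat x,x^*)=\frac1{nd}\sum_{l=1}^d\mathbb 1\{\hat x_l\ne x_l^*\}\,\|R_l^*\|_2^2 .$$

The two are equal under symmetric errors. For $M=2$ both are the loss of [2].

### 2.3 Prior Work

The closest work is [2], which introduced the windowed vote and proved its guarantee for two classes. The argument in [1] follows that proof and has four parts:

1. A lemma finds a prefix of a sorted vector that is both long and heavy.
2. This prefix is transferred to the approximate ordering.
3. Bernstein's inequality gives three properties of the vote counts.
4. A case analysis compares the chosen window with a good one.

We keep Bernstein's inequality, and we keep the idea from [2] of comparing windows through the order on the items, which we reduce to one inclusion. The first two parts are replaced by a single chain of inequalities that treats exact and approximate orderings together.

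The tools are classical. Summation by parts against $\sqrt k-\sqrt{k-1}$ appears, for example, in the usual solution of [4]. Our elimination rule tests at all scales in the spirit of Lepski's method [5]. Our lower bounds treat one item at a time, as in Assouad's method [6], in place of the packing argument and Fano's inequality used in [1].

Among later works, Pilliat [7] gives a minimax optimal polynomial-time procedure for binary labels when the ordering is unknown. Liu [8] notes that with three or more classes, the accuracy of a plurality vote depends on how errors are spread over the wrong labels. Our counterexamples also exploit the spread of errors.

## 3 Main Results

We state the lower bounds first, followed by the algorithms and the upper bound. As in [1], we assume $d\ge n$ and $p_0\ge1/n$. The symbols $c$ and $c_E$ denote positive universal constants, and

$$\lambda=\log^{1.5}(dn),\qquad T=\sqrt{\lambda/p_0}.$$

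### 3.1 Lower Bound on Minimax Risk

Let $F(\hat x)$ be the supremum of $\mathbb E[L_{Q^*}(\hat x,x^*)]$ over $x^*\in[M]^d$ and $Q^*\in\mathbb C_{\rm perm}(x^*)$.

**Theorem 1.** *Let $\hat x$ be any estimator, even one that is given a correct ordering of the workers.*

*(a) For every $M\ge2$, we have $F(\hat x)\ge 1/(32np_0)$. This bound already holds for Dawid-Skene tensors with symmetric errors and known confusion matrices, so it also holds for the margin loss.*

*(b) For every $M\ge3$, we have $F(\hat x)\ge c/\sqrt{np_0}$.*

Part (a) is Theorem 1 of [1]. Part (b) shows that its rate is not the true rate for $L_{Q^*}$ once there are three classes.

### 3.2 Estimation Algorithm

Number the workers according to the supplied ordering $\pi$. A *window* is an integer $r$ with $T^2\le r\le n$. Let $N_{rl}(m)$ be the number of workers among the first $r$ who give item $l$ the label $m$. On item $l$, the label $m$ *beats* $m'$ at window $r$ if

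$$N_{rl}(m)-N_{rl}(m')\ge\tfrac12\sqrt{rp_0\lambda}.$$

Let $D_r$ be the set of items on which one label beats all the others at window $r$.

- **Windowed vote** [1]. Choose a window $r_0$ maximising $|D_{r}|$. For each item $l$, output a label maximising $N_{r_0l}(m)$.
- **Elimination.** For each item, output a label that is not beaten at any window.

Ties are broken arbitrarily. If there is no window, or no eligible label, the output is arbitrary. (We read the stray index $k$ in equation (6) of [1] as $r$.)

### 3.3 Upper Bound on Estimation Error

**Theorem 2.** *Let $x^*\in[M]^d$ and $Q^*\in\mathbb C_{\rm perm}(x^*)$, and let $\pi$ be any ordering of the workers. Let $\hat x$ be the output of elimination or, if $Q^*$ has fixed runners-up, of either algorithm. With probability at least $1-M\exp(-c_E\log^{1.5}(dn))$, all of the following hold.*

*(a) We have $\hat x_l=x_l^*$ for every item $l$ such that*

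$$\|R_l^*\|_2^2\ge\frac{5\log^{2.5}(dn)}{p_0}\qquad\text{and}\qquad\|R_l^\pi-R_l^*\|_2^2\le\|R_l^*\|_2^2 .\tag{1}$$

*(b) If $\pi$ is correct, then*

$$L_{R^*}(\hat x,x^*)\le\frac{29\log^{2.5}d}{np_0}.\tag{2}$$

*(c) For elimination, $L_{Q^*}(\hat x,x^*)\le\log^{0.75}(dn)/\sqrt{np_0}$. If every sequence $(G_{kl}(m))_k$ is nonincreasing along $\pi$, then elimination also satisfies (2) with $L_{Q^*}$ in place of $L_{R^*}$.*

Theorem 2 of [1] asserts (a) and (b) for the windowed vote on all of $\mathbb C_{\rm perm}(x^*)$, with $L_{Q^*}$ and an unspecified constant in (2). It uses the stricter hypothesis $\|R_l^\pi-R_l^*\|_2^2\le\|R_l^*\|_2^2/\sqrt{9\log(dn)}$. Our theorem therefore contains it whenever errors are symmetric, and in particular for $M=2$.

For $M\ge3$, no estimator satisfies the printed loss bound on the whole model. Take $p_0=1$ and $d=n$, with $M$ fixed. Since the loss is at most $1$, that bound would give expected loss $O(\log^{2.5}n/n)$, contradicting Theorem 1(b). By part (c), the true rate for $L_{Q^*}$ is $1/\sqrt{np_0}$ up to a logarithmic factor.

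The printed recovery claim fails as well, so some condition such as fixed runners-up is needed for the windowed vote.

**Proposition 3.** *Fix $M\ge3$ and take $p_0=1$ and $d=n\to\infty$. There are Dawid-Skene tensors and correct orderings for which item $1$ satisfies (1), yet the windowed vote misclassifies it with probability tending to $1/2$, however ties are broken.*

## 4 Proofs

We prove the results in the order stated, using only textbook facts from probability.

### 4.1 Proof of Theorem 1

**(a)** Draw $x^*$ uniformly and put $s=\lfloor1/p_0\rfloor$, so that $1/(2p_0)\le s\le n$. Each of the first $s$ workers, when asked about an item, tosses a fair coin and reports the truth on heads and a uniform label on tails. The other workers report uniform labels. Every wrong label then has gap $\frac12\mathbb 1\{k\le s\}$, so the identity ordering is correct.

With probability at least $1-sp_0/2\ge\frac12$, no head is tossed for item $l$. Given this event, $x_l^*$ is uniform and independent of $Y$. Hence $\mathbb P(\hat x_l\ne x_l^*)\ge\frac14$. Each error costs $s/(4nd)$, so the expected loss is at least $s/(16n)\ge1/(32np_0)$.

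**(b)** Put $\varepsilon=1/(3\sqrt{np_0})$. If $n\varepsilon<144$, then $\sqrt{np_0}\le3n\varepsilon<432$ and (a) suffices. So assume $n\varepsilon\ge144$.

Independently for each item $l$, draw a uniform two-element set $B_l\subset\{1,2,3\}$ and put $x_l^*=\min B_l$. Also draw a set $S_l$ containing each worker independently with probability $\varepsilon$. Workers in $S_l$ answer uniformly from $B_l$, and the others answer uniformly from $\{1,2,3\}$. All gaps are nonnegative and $R^*=0$, so the tensor is in the model and the identity ordering is correct. Let $A_l=\{\hat x_l\notin B_l\}$. On this event, $G_{kl}(\hat x_l)=\frac12$ for all $k\in S_l$.

Given $B_l$, and averaging over $S_l$, the entries of column $l$ are independent. Each has $\chi^2$-divergence

$$3p_0\big(2(\varepsilon/6)^2+(\varepsilon/3)^2\big)=p_0\varepsilon^2/2$$

from its law at $\varepsilon=0$. We use $\mathrm{KL}\le\chi^2$, additivity of KL over independent entries, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [6]. They show that the column is within total variation $\sqrt{np_0\varepsilon^2/4}=\frac16$ of its law at $\varepsilon=0$.

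If the column had the latter law, $Y$ would be independent of $B_l$, and $A_l$ would have probability at least $\frac13$. Thus $\mathbb P(A_l)\ge\frac16$. Since $|S_l|$ has mean $n\varepsilon$ and variance at most $n\varepsilon$,

$$\mathbb E\big[|S_l|\,\mathbb 1_{A_l}\big]\ge n\varepsilon/6-\sqrt{n\varepsilon}\ge n\varepsilon/12 .$$

The expected loss is therefore at least $\varepsilon/48$. ∎

### 4.2 Proof of Theorem 2

Call a vector $u\in[0,1]^n$ *flat* if $\sum_{k\le r}u_k\le T\sqrt r$ for every $r\in[n]$. This inequality is automatic for $r\le T^2$, so it only needs checking at windows.

**Step 1: the vote counts are close to their means.** For a window $r$, put

$$Z_{rl}(m)=\frac{N_{rl}(x_l^*)-N_{rl}(m)}{\sqrt{rp_0\lambda}},\qquad \mu_{rl}(m)=\mathbb E Z_{rl}(m)=\frac1{T\sqrt r}\sum_{k\le r}G_{kl}(m)\ge0 .$$

Let $E$ be the event that $|Z_{rl}(m)-\mu_{rl}(m)|<\frac14$ for all windows, items and labels.

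Bernstein's inequality [9] states that a sum $X$ of independent centred variables, each bounded by $2$ in absolute value and with total variance at most $V$, satisfies $\mathbb P(|X|\ge t)\le2\exp(-t^2/(2V+4t/3))$. Take $V=rp_0\ge\lambda$ and $t=\sqrt{V\lambda}/4\le V/4$. A union bound gives $\mathbb P(E^c)\le2Mdn\,e^{-\lambda/40}$.

The theorem is vacuous unless $\lambda>(\log2)/c_E$. By choosing $c_E\le1/80$ small enough, we may therefore assume $\log(dn)>4$ and $2dn\le e^{\lambda/80}$. Then $\mathbb P(E^c)\le Me^{-c_E\lambda}$.

From now on assume $E$. Since every $Z_{rl}(m)$ exceeds $-\frac14$, the true label is never beaten.

**Step 2: if $\hat x_l\ne x_l^*$, then $R_l^\pi$ is flat.** We may assume that a window exists.

*Elimination.* The true label is eligible, so the output is an unbeaten label. At every window, then, $Z_{rl}(\hat x_l)<\frac12$ and so $\mu_{rl}(\hat x_l)<1$. Thus $(G_{kl}(\hat x_l))_k$ is flat, and so is the entrywise smaller vector $R_l^\pi$.

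*Windowed vote.* Put $\rho_{rj}=\sum_{k\le r}R^*_{kj}/(T\sqrt r)$. Because runners-up are fixed, $\rho_{rj}=\min_{m\ne x_j^*}\mu_{rj}(m)$, which is within $\frac14$ of $\min_{m\ne x_j^*}Z_{rj}(m)$. The latter minimum is at least $\frac12$ exactly when $j\in D_r$. Hence

$$\rho_{rj}>1\ \Longrightarrow\ j\in D_r\ \Longrightarrow\ \rho_{rj}>\tfrac14 .$$

The misclassified item has $Z_{r_0l}(\hat x_l)\le0$, so $\rho_{r_0l}<\frac14$ and $l\notin D_{r_0}$. Every $j\in D_{r_0}$ has $\rho_{r_0j}>\rho_{r_0l}$, so by property 4 its column of $R^*$ dominates that of $l$ entrywise. A window with $\rho_{rl}>1$ would thus give $D_r\supseteq D_{r_0}\cup\{l\}$, contrary to the choice of $r_0$. So $R_l^\pi$ is flat.

**Step 3: a flat, roughly sorted vector is short.** Let $u$ be flat and let $v$ be its nonincreasing rearrangement, with $v_{n+1}=0$. Suppose $\|u-v\|_2\le\|v\|_2$. Expanding the square, summing by parts and applying Cauchy-Schwarz, we get

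$$\begin{aligned}\tfrac12\|u\|_2^2\le\langle u,v\rangle&=\sum_{r=1}^n(v_r-v_{r+1})\sum_{k\le r}u_k\le T\sum_{r=1}^n(v_r-v_{r+1})\sqrt r\\&=T\sum_{r=1}^nv_r\big(\sqrt r-\sqrt{r-1}\big)\le T\|u\|_2\sqrt{1+\log n}.\end{aligned}$$

The last inequality uses $\sqrt r-\sqrt{r-1}\le1/\sqrt r$ and $\|v\|_2=\|u\|_2$. Therefore

$$\|u\|_2^2\le4T^2(1+\log n)<\frac{5\log^{2.5}(dn)}{p_0}.\tag{3}$$

Taking $u=R_l^\pi$ shows that no misclassified item satisfies (1), which is (a). If $\pi$ is correct, then $u=v$, so (3) holds for every misclassified item. Summing over these items and using $5\log^{2.5}(dn)\le29\log^{2.5}d$ gives (b).

For (c), take the flat vector $u=(G_{kl}(\hat x_l))_k$. It always satisfies $\|u\|_2^2\le\sum_ku_k\le T\sqrt n$, and it satisfies (3) if it is nonincreasing. Summing over items gives both bounds. ∎

*Remark.* The binary algorithm of [2] uses a threshold twice as large. The same proof applies to it with $2T$ in the definition of flatness, which multiplies the constants $5$ and $29$ by four.

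### 4.3 Proof of Proposition 3

Put $s=\lceil5\log^{2.5}(n^2)\rceil$ and $h=2\lceil n^{2/3}\rceil$, and define the responses as follows.

- Item $1$ has true label $2$. The first $s$ workers answer correctly, and the rest answer uniformly from $\{1,2\}$.
- Every other item has true label $1$. The first $n-h$ workers answer uniformly from $\{1,2,3\}$. Half of the last $h$ workers answer uniformly from $\{1,2\}$, and half from $\{1,3\}$.

Then $R^*_{k1}=\mathbb 1\{k\le s\}$, and the other columns of $R^*$ vanish. The tensor lies in $\mathbb C_{\rm DS}(x^*)$, the identity ordering is correct, and item $1$ satisfies (1).

Step 1 above did not use fixed runners-up, so $\mathbb P(E)\to1$. Assume $E$ and let $l\ge2$. At a window $r\le n-h$ we have $\mu_{rl}(2)=0$, so the true label does not beat label $2$. It is also unbeaten, so $l\notin D_r$. At $r=n$, every wrong label has $\mu_{nl}(m)\ge h/(4T\sqrt n)\to\infty$, so $l\in D_n$ for large $n$. Hence $r_0>n-h$.

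For $r\ge s$, the difference $W_r=N_{r1}(2)-N_{r1}(1)$ is $s$ plus a simple random walk of $r-s$ steps. By the central limit theorem, $W_n/\sqrt n$ converges in law to a standard normal variable. Since $h=o(n)$, Kolmogorov's maximal inequality gives $\max_{n-h<r\le n}|W_r-W_n|/\sqrt n\to0$ in probability. So $W_{r_0}/\sqrt n$ has the same normal limit. Item $1$ is labelled correctly if $W_{r_0}>0$ and wrongly if $W_{r_0}<0$, which proves the claim. ∎

This example locates the error in [1]. Property 2 in Section 4.2 there infers a large sum of margins from a large lead in the vote. When the runner-up varies between workers, the lead can be large although every margin is zero.

## 5 Conclusion

The guarantee for windowed voting follows from two facts: a misclassified item has a flat vector of margins, and a flat vector that is roughly sorted is short. With three or more classes, the margins no longer determine the expected vote counts, and the statement in [1] needs correction. Elimination restores label recovery on the whole model. Up to logarithmic factors, it attains the minimax rates $1/(np_0)$ for the margin loss and, when $M\ge3$, $1/\sqrt{np_0}$ for the original loss. We leave open the exact logarithmic factors, and the margin loss for $M\ge3$ when no ordering is supplied.

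## 6 References

[1] A. Mallick. Permutation models meet Dawid-Skene: A generalised model for crowdsourcing. Project report, CMU 10709, Carnegie Mellon University, 2017.

[2] N. B. Shah, S. Balakrishnan and M. J. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. arXiv:1606.09632.

[3] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

[4] 23rd USA Mathematical Olympiad, Problem 4, 1994. Solution at mks.mff.cuni.cz/kalva/usa/usoln/usol944.html.

[5] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

[6] A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.

[7] E. Pilliat. Recovering labels from crowdsourced data: An optimal and polynomial-time method. *Conference on Learning Theory*, PMLR 291:4565–4595, 2025.

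[8] Y. Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592, 2026.

[9] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*, Chapter 2. Oxford University Press, 2013.
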